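# Hiders' Game: Counterexamples to the Lattice Theorem and a Short Proof for Interconnected Non-Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moles entering an organisation want well-connected contacts, but few of them. Polevoy and Michalak model this as the hiders' game. Their main theorem states that its pairwise Nash stable graphs (PANS) form a lattice whose extremes, joins and meets are computed by two greedy algorithms. We show that this is false in general, so it cannot be proved at full strength. For a fixed network of non-players, the whole statement holds for every number of players and all costs exactly when that network is complete. In that case we give a short proof using one monotone map. The lattice property alone holds for every number of players and all costs exactly when each non-player is initially non-adjacent to at most one other non-player. A least and a greatest PANS exist in every game. Finally, for each $k\ge2$ we give a game whose $k$-strong PANS do not form a lattice.

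## 1. Introduction

An informant learns more from contacts who know many people, yet each contact makes her easier to notice. In the *hiders' game* of Polevoy and Michalak [1], several such players join a network of passive nodes, called non-players. The players create links, and they may also introduce their non-player neighbours to each other.

The main theorem of [1] asserts that the stable graphs form a lattice under edge inclusion, computed by greedy additions and deletions. **This theorem is false as stated.** It fails with five identical players and three non-players. The reason is that introductions are a public good: a link may be worth creating only for the introductions it allows, and then one volunteer is enough.

We therefore determine on which original graphs the theorem is valid for all players and costs, and prove it there, with its algorithms and with ties allowed. The argument in [1] separates additions from deletions, reduces set deletions to single ones, and runs two inductions for each algorithm. On these original graphs, all of that can be replaced by one observation: the stable graphs are the fixed points of a monotone map, which the algorithms iterate. The fixed-point method itself is known [4–7].

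Table 1 lists the results. A *gap* is a pair of non-players who are not adjacent originally. Section 3 gives the short proof, and Section 4 shows that its hypothesis is needed. Two proofs are deferred to Appendix A, and Appendix B locates the errors in the original argument.

| Sec. | Assumption | Conclusion | Result |
|---|---|---|---|
| 3.1 | No gaps | Lattice, computed by the algorithms of [1] | Thm. 1 |
| 3.2 | None | Greatest and least PANS exist | Thm. 2 |
| 4.1 | Gaps are pairwise disjoint | Lattice | Thm. 3(a) |
| 4.1 | Two gaps share a node | No lattice, for some players and costs | Thm. 3(a) |
| 4.1 | At least one gap | An algorithm fails, for some players and costs | Thm. 3(b) |
| 4.2 | Coalitions of size up to $k\ge2$ | No lattice, in some game without gaps | Thm. 4 |

*Table 1: The results and their assumptions.*

## 2. The Model

**2.1 The game:** We restate the game of [1]. The node set $V$ consists of players $N=\{1,\dots,n\}$, where $n\ge2$, and a set $M$ of $m\ge0$ non-players. We identify a graph with its edge set, and write $K_S$ for the set of all pairs in $S$. The *original graph* is a set $E_0\subseteq K_M$. We call the pairs in $K_M\setminus E_0$ *gaps*, and the pairs containing a player *links*.

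Each player chooses nodes to request and pairs of non-players to introduce. The resulting graph consists of $E_0$ and the following edges:

- each link between two players who request each other;
- each link between a player and a non-player she requests;
- each gap introduced by a player linked to both its ends, who is then said to *fill* it.

Player $i$ has a real cost $\alpha_i$, and we number the players so that $\alpha_1\le\dots\le\alpha_n$. Her utility is
$$u_i(E)=\sum_{j:\ ij\in E}\big(\deg_E(j)-\alpha_i\big).$$

A graph is *attainable* if it includes $E_0$ and the ends of each gap in it have a common player neighbour. Such a graph results from a *minimal* profile, one without superfluous actions. In a minimal profile no request is unanswered, and each gap in the graph has exactly one filler, who may be any common player neighbour.

**2.2 Solution concepts:** A profile is a *pairwise $k$-strong Nash equilibrium* [1–3] if both of the following hold:

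- no coalition of at most $k$ players can deviate so that some member gains and none loses;
- no missing link between two players would benefit one of them without harming the other.

A graph resulting from such a profile is a *$k$-PANS*. For $k=1$ we say *equilibrium* and *PANS*.

Attention is restricted to minimal profiles in [1]. Our stability proofs use minimal profiles and our instability proofs cover all profiles, so this convention does not affect the results.

**2.3 The algorithms and the claim:** Algorithm 1 of [1], which we call $\mathrm{Grow}$, repeats the following round until nothing changes. Each player $i$ in turn performs G1 and G2, and then G3 is applied.

- **G1.** Interconnect the non-player neighbours of $i$.
- **G2.** While linking $i$ to some $T\subseteq M$ and then interconnecting her non-player neighbours strictly raises $u_i$, do so for an inclusion-minimal such $T$.
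- **G3.** For each missing link between two players, add it if it benefits one and harms neither.

Algorithm 2 of [1], which we call $\mathrm{Prune}$, applies the following steps while possible. Here $\deg(j;i)$ counts the gaps at $j$ filled by $i$ alone.

- **P1.** Delete a link $ij$ between players if $\deg(j)<\alpha_i$.
- **P2.** Delete a link $ij$ with $j\in M$ if $\deg(j)+\deg(j;i)<\alpha_i$.
- **P3.** Delete a gap whose ends have no common player neighbour.

Theorem 1 of [1] is the following statement.

> **Claim L.** The PANS form a non-empty lattice under inclusion. Its least element is $\mathrm{Grow}(E_0)$ and its greatest is $\mathrm{Prune}(K_V)$. The join of $X$ and $Y$ is $\mathrm{Grow}(X\cup Y)$, and their meet is $\mathrm{Prune}(X\cap Y)$.

## 3. Game Lattice and Extreme Equilibria

**3.1 Lattice in games without gaps:** We first express stability through individual links.

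**Definition 1.** The *value* of a link $ij$ to player $i$ in a graph $E$ is $\deg_{E\cup\{ij\}}(j)-\alpha_i$. A link is *acceptable* if its value is nonnegative to each player in it. It is *demanded* if, in addition, its value is positive to some player in it. Put
$$\Phi(E)=\big(E\setminus\{\text{links unacceptable in }E\}\big)\cup\{\text{links demanded in }E\}.$$

A player's utility is the sum of the values of her links, and her values do not depend on which links she has. Adding edges never lowers a value, so $\Phi$ is monotone. Note that $\Phi$ leaves a link as it is when its players are indifferent, which takes care of ties.

**Lemma 1.** *The following hold in every game.*

*(a) A PANS contains every demanded link, and every gap whose ends have a common player neighbour.*

*(b) If a present link $ij$ has negative value to $i$ in an equilibrium, then $i$ is the only filler of some gap at $j$.*

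*(c) An attainable graph $E\supseteq K_M$ with $\Phi(E)=E$ is a PANS.*

*Proof.* (a) Otherwise the player or players concerned would profitably add the edge.

(b) Otherwise withdrawing her request for $j$ removes only $ij$, and she gains.

(c) Take a minimal profile. A lone deviator cannot create a link to a player or a new edge within $M$, so none of her values rises. The links she can drop have nonnegative value. Those she can add are not demanded, so they have nonpositive value. Hence she cannot gain. No missing link between players is demanded either. ∎

**Theorem 1.** *Claim L holds in every game without gaps, and in particular whenever $m\le1$.*

*Proof.* By Lemma 1, the PANS are the fixed points of $\Phi$ that include $E_0$. Steps G1 and P3 do nothing, and $\deg(j;i)=0$. The gain in G2 is the sum of the values of the new links, so a minimal $T$ gives one demanded link. Thus $\mathrm{Grow}$ adds edges of $\Phi(E)\setminus E$ until none is left, and $\mathrm{Prune}$ deletes edges of $E\setminus\Phi(E)$ until none is left.

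Suppose $E\subseteq\Phi(E)$, and let $S\supseteq E$ satisfy $\Phi(S)\subseteq S$. If a step of $\mathrm{Grow}$ turns $E$ into $E'$, then monotonicity gives
$$E'\subseteq\Phi(E)\subseteq\Phi(E')\qquad\text{and}\qquad E'\subseteq\Phi(E)\subseteq\Phi(S)\subseteq S.\tag{1}$$
Both assumptions therefore persist, so $\mathrm{Grow}(E)$ is the least fixed point including $E$. Reversing all inclusions shows that if $\Phi(E)\subseteq E$, then $\mathrm{Prune}(E)$ is the greatest fixed point included in $E$.

The four inputs qualify. Indeed, $E_0\subseteq\Phi(E_0)$ and $\Phi(K_V)\subseteq K_V$, and fixed points $X,Y$ satisfy
$$X\cup Y=\Phi(X)\cup\Phi(Y)\subseteq\Phi(X\cup Y),\qquad \Phi(X\cap Y)\subseteq\Phi(X)\cap\Phi(Y)=X\cap Y.\qquad∎$$

**Remark 1.** The absence of gaps was used only to ensure that edges within $M$ never change. So if introductions are removed from the game and from the algorithms, the same proof gives Claim L for every $E_0$.

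**3.2 The greatest and the least PANS:** The two extremes exist even when there are gaps. Following [1, Proposition 5], let $p$ be the largest $i$ with $\alpha_i\le i+m-1$, and put $E^*=K_{\{1,\dots,p\}\cup M}$. If there is no such $i$, put $p=0$ and $E^*=E_0$.

**Theorem 2.** *In every game:*

*(a) $E^*$ is the greatest PANS, and it is a $k$-PANS for every $k$;*

*(b) $\mathrm{Grow}(E_0)$ is the least PANS.*

*Proof.* (a) Consider an attainable graph in which every player $i>p$ has nonnegative utility. Suppose one of these players is not isolated, and let $i$ be the largest such player. Then all degrees are at most $i+m-1<\alpha_i$, so $u_i<0$, a contradiction. Hence the graph is included in $E^*$. This applies to every PANS, since a player can secure utility $0$ by requesting nobody.

Now let a coalition deviate from a minimal profile for $E^*$, with no member losing. Each player $i>p$ is a member or stays isolated, so the new graph is again included in $E^*$. There, players $i>p$ get $0$. With $d=p+m-1\ge\alpha_p$, each player $i\le p$ gets at most $d(d-\alpha_i)=u_i(E^*)$. So nobody gains. This also covers two players adding a link.

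(b) Theorem 1 covers $m=0$, so let $m\ge1$. Starting from $E_0$, a lone player can give no neighbour a degree above $m$. If $\alpha_1\ge m$, then no link between players is demanded in $E_0$ either. In that case $E_0$ is a PANS, and $\mathrm{Grow}$ leaves it unchanged.

Otherwise, $\mathrm{Grow}$ does nothing until it first reaches a player $z$ with $\alpha_z<m$. Put $Q=K_{M\cup\{z\}}$. In any graph not including $Q$, player $z$ gains by completing $Q$. Indeed, her new neighbours get degree at least $m$, no degree falls, and if she has no new neighbour then an old neighbour's degree rises. So every PANS includes $Q$, and her turn ends with the graph $Q$.

Now $Q\subseteq\Phi(Q)$ and all gaps are filled, so $\mathrm{Grow}$ continues as in Theorem 1. By (1) it ends at a fixed point, which is a PANS by Lemma 1(c). Every PANS $S$ has $\Phi(S)\subseteq S$ by Lemma 1(a), so it includes this output by (1). ∎

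## 4. Full Characterisation by the Original Graph

**4.1 Games with gaps:** We begin with a counterexample to Claim L.

**Example 1.** Let $n=5$, $M=\{a,b,c\}$ and $E_0=\emptyset$, and let every cost be $4.5$. Consider
$$X_a=K_{N\cup\{a\}},\qquad X_b=K_{N\cup\{b\}},\qquad Y_i=K_{N\cup\{a,b\}}\cup\{ic,ac,bc\}\quad(i\in N).$$
All of these are PANS, as verified in the next proof.

The graph $K_{N\cup\{a,b\}}$ is not a PANS. A player who links to $c$ and introduces it to $a$ and $b$ gains $3+2-4.5>0$. Once she has done so, a second player would get only $4-4.5<0$ from linking to $c$. Thus $Y_1$ and $Y_2$ are distinct minimal upper bounds of $X_a$ and $X_b$, and no join exists.

**Theorem 3.** *Fix $M$ and $E_0$.*

*(a) The PANS form a lattice for every $n$ and all costs if and only if the gaps are pairwise disjoint.*

*(b) Claim L holds for every $n$ and all costs if and only if there are no gaps.*

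*Both equivalences remain true if costs are required to be positive.*

Sufficiency in (b) is Theorem 1, and sufficiency in (a) is proved in Appendix A. Here we prove necessity.

*Proof.* (a) Let $ac$ and $bc$ be distinct gaps, so $m\ge3$. Take $n=m+2$, and let every cost be $m+\frac32$. For $j\in M\setminus\{c\}$ and $i\in N$, put
$$X_j=E_0\cup K_{N\cup\{j\}},\qquad Y_i=K_{V\setminus\{c\}}\cup K_M\cup\{ic\}.$$
The players are pairwise adjacent in these graphs, so only unilateral deviations need checking.

*Each $X_j$ is a PANS.* Every neighbour of a player has degree at least $n$, so all present links have positive value. Suppose a player links to $t$ further non-players. Each gets degree at most $m$, so each contributes at most $-\frac32$. Her introductions raise $\deg(j)$ by at most $t$. Her gain is therefore at most $-t/2\le0$.

*Each $Y_i$ is a PANS.* Let $i$ fill all the gaps. We have $\deg(c)=m$. All other degrees are at least $2m$, so links to those nodes have value above $1$. A player $l\ne i$ cannot alter the edges within $M$, and her only missing link $lc$ has value $-\frac12$. So she cannot gain.

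Player $i$ can only remove edges, and this cannot help her while she keeps $ic$. Dropping $ic$ saves $\frac32$ but removes $ac$ and $bc$. Then $a$ and $b$ each contribute at least $1$ less to her utility, whether or not she keeps them. So she loses.

*The $X_j$ have no least upper bound.* Such a PANS $J$ would satisfy $\bigcup_jX_j\subseteq J\subseteq Y_1\cap Y_2$. So in $J$ every player neighbours all of $M\setminus\{c\}$, and no player neighbours $c$. In particular, $ac,bc\notin J$. By linking to $c$ and introducing it to all other non-players, a player gains at least $-\frac32+2>0$, a contradiction. In a lattice, every non-empty finite family has a least upper bound, so the PANS do not form one.

(b) Suppose there is a gap. Take $n=2$, $\alpha_1=m+\frac12$ and $\alpha_2=m+2$. Then $p=0$, so $E_0$ is the only PANS by Theorem 2.

We claim that $\mathrm{Prune}(K_V)$ deletes no gap and no link from player $1$ to an end of a gap. Consider the first such deletion. It is not a step P3, because player $1$ still neighbours both ends of every gap. So it deletes a link $1j$ by P2. If $2j$ is present, then $\deg(j)=m+1$. Otherwise $\deg(j)=m$ and $\deg(j;1)\ge1$. In neither case does P2 apply. Hence $\mathrm{Prune}(K_V)\ne E_0$. ∎

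**4.2 Larger coalitions:** Theorem 2 of [1] extends the lattice claim to $k$-PANS. These families are nested by definition, and by our Theorem 2 they share the greatest element $E^*$. However, the hypothesis of Theorem 1 does not make them lattices.

**Theorem 4.** *For every $k\ge2$, there is a game with two non-players, no gaps and positive costs whose $k$-PANS do not form a lattice.*

The idea is that two players can each take a slightly unprofitable link, each gaining from the other's higher degree. The proof appears in Appendix A.

## 5. Related Work

**5.1 Network formation:** Pairwise stability is due to Jackson and Wolinsky [2], and Bloch and Jackson [3] compare it with its Nash refinements. The closest work is [1], from which we take the game, the algorithms, the graph $E^*$ and the idea of exploiting complementarity between edges. Our proofs use none of its results.

**5.2 Complementarity and fixed points:** Hellmann [8] proves that pairwise stable networks exist under ordinal convexity and ordinal strategic complements. Miyauchi [5] applies Tarski's theorem [4] to obtain a lattice of pairwise stable networks when marginal utilities increase with the network; see also [9, Section 8.1]. Our proof of Theorem 1 follows that idea. The iteration (1) is a finite, edge-by-edge form of the constructive proofs of Tarski's theorem by Cousot and Cousot [6] and Echenique [7].

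Appendix B of [1] sets Tarski's theorem aside because best responses are not monotone in strategies. What we add in Theorem 1 is that, without gaps, the map $\Phi$ on graphs captures pairwise Nash stability, ties included, and that both algorithms iterate it.

**5.3 Public goods:** The incentives in Example 1 resemble Diekmann's volunteer's dilemma [10].

## 6. Summary & Recommendations

When the non-players all know each other, both hiders and observers can rely on the algorithms of [1] for PANS. In other games, the least PANS can still be computed by $\mathrm{Grow}$, but the greatest should be taken from the formula for $E^*$. When two gaps share a node, joins should not be assumed to exist.

## 7. Discussion & Future Work

Theorem 3 is exact as a condition on the original graph. It does not say which particular costs yield a lattice when gaps overlap. Our counterexample for coalitions uses two non-players, and we have not settled the $k$-strong case for $m\le1$. We have not re-examined the efficiency results of [1].

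## Appendix A. Omitted Proofs

We first prove sufficiency in Theorem 3(a).

*Proof.* Let the gaps be pairwise disjoint. A finite poset with a least element and binary joins is a lattice. So by Theorem 2(b), it suffices to find the join of two PANS $X$ and $Y$.

Starting from $X\cup Y$, keep adding demanded links, and gaps whose ends have a common player neighbour, until none is missing. The result $Z$ is attainable. By Lemma 1(a) and monotonicity of values, every PANS including $X\cup Y$ includes $Z$. It remains to show that $Z$ is a PANS.

The *block* of a gap $ab$ consists of $ab$ and all links at $a$ or $b$. Blocks are disjoint, and the degrees of $a$ and $b$ depend only on their block. Under a minimal profile, a lone deviator's gain is thus a sum of separate terms, one for each block and one for each link outside the blocks.

Added links remain acceptable. So an unacceptable link of $Z$ belongs to $X$ or $Y$, and it is unacceptable there too. By Lemma 1(b), it lies in a block. As $Z$ contains all demanded links, the pairwise condition holds and nobody can gain outside the blocks. We now check the block of a gap $ab$.

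*Case 1: $ab\notin Z$.* By Lemma 1(b), the block's links in $X$ are acceptable in $X$. If $ia\in X$ and $l<i$, then $\alpha_l\le\alpha_i\le\deg_X(a)$. The link $la$ would be demanded if it were missing, so $la\in X$. Hence the player neighbours of $a$ in $X$ form an initial segment of $1,\dots,n$. The same holds for $b$, and in $Y$.

Since $ab\notin Z$, player $1$ is not adjacent in $Z$ to one of $a,b$, say $b$. Then $b$ has no player neighbour in $X\cup Y$, and the neighbourhoods of $a$ in $X$ and in $Y$ are nested. So on this block $X\cup Y$ agrees with one of the PANS $X,Y$. Consequently nothing is added to the block, and nobody can gain in it.

*Case 2: $ab\in Z$.* As in Lemma 1(c), a player whose present links in the block are acceptable cannot gain in it, whoever fills $ab$. So we may assume, by symmetry, that some $ib\in X$ is unacceptable in $Z$.

By Lemma 1(b), $i$ is the only filler of $ab$ in an equilibrium giving $X$. There she gains neither by dropping $b$ nor by dropping both $a$ and $b$. Hence
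$$\deg_X(b)<\alpha_i\le\deg_X(b)+1,\qquad 2\alpha_i\le\deg_X(a)+\deg_X(b).\tag{2}$$
In particular, $\alpha_i<\deg_X(a)$. With Lemma 1(b), this makes $ib$ the only unacceptable link of the block in $X$.

Since $\deg_Z(b)<\alpha_i\le\deg_X(b)+1$, the node $b$ has the same neighbours in $X$ and in $Z$. So its other links in $Z$ are acceptable. An unacceptable link $la$ of $Z$ would have to come from $Y$. The analogue of (2) for $Y$ would then give
$$\deg_Z(a)<\alpha_l<\deg_Y(b)\le\deg_Z(b)<\alpha_i<\deg_X(a)\le\deg_Z(a),$$
which is impossible.

Thus only player $i$ needs checking. Let her fill $ab$ in $Z$. The upper bounds on $\alpha_i$ in (2) persist in $Z$, so she gains neither by dropping $b$ nor by dropping both nodes. Dropping only $a$, or only the introduction, lowers her utility. ∎

Next, we prove Theorem 4.

*Proof.* Let $L=4k$, $n=3L$, $M=\{a,b\}$ and $E_0=\{ab\}$. Set
$$\alpha_i=\begin{cases}i+\frac32&\text{if }i\in\{L+1,\,2L+1\},\\ L\lceil i/L\rceil-1&\text{otherwise.}\end{cases}$$
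For $x,y\in\{0,L,2L,3L\}$, put
$$E(x,y)=E_0\cup K_N\cup\{ia:i\le x\}\cup\{ib:i\le y\}.$$

Every present link is acceptable. Indeed, players have degree at least $3L-1$, and $i\le x$ implies $\alpha_i\le x-1<\deg(a)$, and likewise for $b$.

A missing link $ia$ has value $x+2-\alpha_i$. This equals $-\frac12$ if $i=x+1$ and $x\in\{L,2L\}$, and we then call the link *cheap*. Otherwise $\alpha_i\ge x+L-1$, so the value is at most $3-4k$. The same applies to $b$.

We claim that $E(x,y)$ is a $k$-PANS if all its cheap links belong to one player. No link between players is missing. Let at most $k$ players deviate, with no member losing. Only links from members to $a$ or $b$ can be added, and each new link raises two degrees by one. Since present links are acceptable, a member's gain is at most
$$\big(\text{the sum of the values in }E(x,y)\text{ of her new links}\big)+2r,\tag{3}$$
where $r\le2(k-1)$ counts the new links of the other members.

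A member adding a link that is not cheap would gain at most $3-4k+4(k-1)<0$. So only cheap links are added, all by one player. For her $r=0$, so she would lose by adding any. Hence no link is added, and by (3) nobody gains. This proves the claim.

It follows that $E(L,0)$, $E(0,2L)$, $E(2L,2L)$ and $E(L,3L)$ are $k$-PANS. The union of the first two and the intersection of the last two both equal $E(L,2L)$. So a join of the first two would have to be this graph.

In $E(L,2L)$, let player $L+1$ link to $a$ and player $2L+1$ link to $b$. Each loses $\frac12$ on her own new link and gains at least $1$ from the other's. So this graph is not a $k$-PANS, and the join does not exist. ∎

## Appendix B. Where the Original Proof Fails

The proof of Lemma 2 in [1] considers the set $F$ of edges that a step G2 adds to a graph $E$, and a PANS $E'\supseteq E$ with $F\not\subseteq E'$. It infers from the minimality of $T$ that adding only $F\cap E'$ cannot benefit the player.

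This inference overlooks introductions made by someone else. In Example 1, take player $1$, $E=K_{N\cup\{a,b\}}$, $F=\{1c,ac,bc\}$ and $E'=Y_2$. The set $T=\{c\}$ is minimal, yet adding $F\cap E'=\{ac,bc\}$ raises $u_1$ by $2$.

The reduction to single deletions in Lemma 1 of [1] also fails when dropping a link undoes an introduction. Let $\alpha_1=2.5$, and let the graph be the triangle on $\{1,a,b\}$, with the gap $ab$ filled by player $1$. Her utility is $-1$. Dropping one link gives her $-1.5$, whereas dropping both gives her $0$.
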